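# EXACT ESCAPE RATES OF THE AFFINE SCALING CONTINUOUS TRAJECTORY FOR CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian, Liao and Sun assume a bounded level set in order to keep the affine scaling trajectory $X(t)$ of a nonlinear convex semidefinite program bounded. We determine how fast the trajectory can grow without this assumption, for strictly feasible problems with a $C^2$ convex objective and an optimal solution. Let $k$ be the matrix order $n$ minus the maximal primal and dual optimal ranks. We prove that $\|X(t)\|_2=O(t^{\alpha_k})$ with $\alpha_k=(\sqrt{k+1}-1)/2$. For every $k\ge1$ we construct a $C^\infty$ convex objective and a starting point that attain this rate. More generally, the $j$ largest eigenvalues can grow like $t^{a_1},\dots,t^{a_j}$, with $a_1\ge\dots\ge a_j>0$, if and only if $\sum_i(2a_i+1)^2\le n$. We also give an example whose trajectories converge to a solution of rank one although solutions of rank $n-1$ exist. Neither escape nor loss of rank can occur under strict complementarity or for a convex polynomial objective.

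**Key words:** *affine scaling, continuous trajectory, convex semidefinite programming, strict complementarity, lower bound*

**Mathematics Subject Classification:** *34D05, 90C22, 90C25, 90C51*

## 1 Introduction

This paper asks how far the affine scaling trajectory of a solvable convex semidefinite program can move away from its starting point. We begin with the setting. Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$, and $\mathcal S^n_+$ for the positive semidefinite ones. The semidefinite programming (SDP) problem under study is

$$\min_{X\in\mathcal S^n}\ f(X)\quad\text{s.t.}\quad A_l\bullet X=b_l,\ \ l=1,\dots,m,\qquad X\succeq0, \tag{P}$$

with $f:\mathcal S^n\to\mathbb R$ convex and $C^2$ near $\mathcal S^n_+$. Its feasible set is $\mathcal P^+$, and $\mathcal P^{++}$ consists of the positive definite feasible matrices. We always suppose that $\mathcal P^{++}\neq\emptyset$ and that the optimal value $f^*$ is attained.

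Affine scaling trajectories have a long history. Adler and Monteiro [1] described their limits in linear programming. Alvarez, Bolte and Brahic [2] studied the wider class of Hessian Riemannian gradient flows, and López and Ramírez [8] treated such flows for SDP. Several negative examples are also known. Muramatsu [9] showed that the discrete affine scaling algorithm can fail for linear SDP. Gilbert, Gonzaga and Karas [7] constructed ill-behaved central paths. Bolte and Pauwels [5] constructed a nonconvergent Hessian gradient flow on a square, using a specially designed Legendre function.

Our starting point is the work of Qian, Liao and Sun [10]. Let $\mathcal L$ be the span of $A_1,\dots,A_m$. For $X\succ0$ and $G\in\mathcal S^n$, let $\Pi_X(G)$ be the unique $Z\in G+\mathcal L$ for which $XZX$ is orthogonal to $\mathcal L$. The first two ordinary differential equation (ODE) systems of [10] are

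$$\dot X=-X\,\Pi_X\big(\nabla f(X)\big)\,X, \tag{1.1}$$

$$\dot X=-X\,\Pi_X\big(\nabla f(X)+t\,\nabla^2f(X)[\dot X]\big)\,X, \tag{1.2}$$

with $X(t_0)=X^0\in\mathcal P^{++}$ and $t_0>0$. System (1.1) defines the affine scaling trajectory, and (1.2) generalizes the central path.

In [10], both trajectories are shown to be bounded when the initial level set is bounded or $f$ is linear (Theorems 2.9 and 2.11 there). Global existence and optimality of the accumulation points are then derived from boundedness. Two variants with a different scaling are shown to be always bounded, with accumulation points of maximal rank. That paper leaves open whether (1.1) and (1.2) share these two properties.

We show that (1.2) has both properties and that (1.1) has neither. The extent of the failure is governed by one integer. Let $X^*$ be an optimal solution of maximal rank $r$. Since $\mathcal P^{++}\ne\emptyset$, there are matrices $Z^*$ with

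$$Z^*\in\nabla f(X^*)+\mathcal L,\qquad Z^*\succeq0,\qquad Z^*\bullet X^*=0. \tag{1.3}$$

These are the optimal dual slacks. Let $s$ be their maximal rank, and put

$$k=n-r-s,\qquad \alpha_k=\frac{\sqrt{k+1}-1}{2}.$$

The number $k\ge0$ is the complementarity nullity (cf. [11]). It vanishes exactly when strict complementarity holds. Our main result for (1.1) is that

$$\|X(t)\|_2=O(t^{\alpha_k})\qquad\text{and}\qquad \|X(t)\|_2\,\big(f(X(t))-f^*\big)^{\alpha_k}=O(1),$$

and that, for every $k\geq1$, both estimates are attained by a trajectory of a problem with a $C^\infty$ convex objective. The second estimate does not depend on how the trajectory is parametrized. We also find all possible joint growth exponents of the leading eigenvalues, and the exact worst-case speed at which rank can be lost.

The closest quantitative result we know is due to De Marchi, Malitsky and Taylor [6]. They analyze mirror descent with logarithmic barriers and show that a logarithmic factor in its convergence rate cannot be avoided. For the barrier $-\ln\det X$, their continuous-time argument [6, Section 4.2] gives $t(f(X(t))-f^*)\le\frac n4\ln t+O(1)$. It applies the Cauchy–Schwarz inequality, with weights of order $t$ and $1/t$, to the value of the barrier. Our potential function applies the same weights to the whole matrix $\ln X$, which controls each eigenvalue separately. As a by-product, the asymptotic constant $n/4$ improves to $k/4$.

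Below, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $X$, and $u^+=\max(u,0)$. We write $g\asymp h$ if $g/h$ stays between two positive constants for large $t$, and $g\sim h$ if $g/h\to1$. Constants may depend on the problem and the initial condition, but never on $t$.

Section 2 introduces the potential function. Section 3 derives the upper bounds and treats polynomial objectives and system (1.2). Section 4 constructs the examples, and Section 5 closes with some remarks.

## 2 Properties of the Affine Scaling Trajectory

Two assumptions are in force from now on.

**Assumption 1.** *The set $\mathcal P^{++}$ is nonempty, and (P) has an optimal solution.*

**Assumption 2.** *The function $f$ is convex on $\mathcal S^n$ and is $C^2$ on an open set containing $\mathcal S^n_+$. When (1.2) is considered, it is $C^3$ there.*

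Fix $X^*$ of rank $r$ and $Z^*$ of rank $s$ as in (1.3). Differences of feasible points are orthogonal to $\mathcal L$, so

$$f(X)-f^*\ge\nabla f(X^*)\bullet(X-X^*)=Z^*\bullet X\ge 0\qquad(X\in\mathcal P^+). \tag{2.1}$$

Choose $c\in(0,1]$ not exceeding any nonzero eigenvalue of $X^*$ or $Z^*$. By Ky Fan's principle, the trace of a symmetric matrix compressed to a $j$-dimensional subspace is at least the sum of its $j$ smallest eigenvalues. Hence, for $X\in\mathcal P^{++}$,

$$X^{-1}\bullet X^*\ge c\sum_{i\le r}\lambda_i^{-1},\qquad f(X)-f^*\ge c\sum_{i>n-s}\lambda_i. \tag{2.2}$$

Along a trajectory we write

$$F(t)=f(X(t))-f^*,\qquad R(t)=X(t)^{-1}\bullet X^*.$$

By (2.2), if $R$ is bounded and $F\to0$, then every accumulation point is an optimal solution of rank $r$.

The right-hand side of (1.1) is $C^1$ and orthogonal to $\mathcal L$. Thus (1.1) has a unique maximal solution in $\mathcal P^{++}$. The system is autonomous, so we may and do take $t_0>1$ for it.

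**Lemma 2.1.** *Let $X(t)$ solve (1.1), and put $\nu=\|X^{-1/2}\dot XX^{-1/2}\|_F$. Then*

*(a) $\frac{d}{dt}X^{-1}\in\nabla f(X)+\mathcal L$ and $\dot F=-\nu^2$;*

*(b) $\frac d{dt}(\ln\det X+R)\le-F$;*

*(c) $\|\frac d{dt}\ln X\|_F\le\nu$.*

*Proof.* Let $Z=\Pi_X(\nabla f(X))$. Then $\frac d{dt}X^{-1}=-X^{-1}\dot XX^{-1}=Z$. Since $\dot X\perp\mathcal L$, we have $\dot F=Z\bullet\dot X=-\nu^2$. This proves (a).

The derivative in (b) equals $Z\bullet(X^*-X)=\nabla f(X)\bullet(X^*-X)$, which is at most $-F$ by convexity.

For (c), use an eigenbasis of $X$ at the given time. The $(i,j)$ entry of $\frac d{dt}\ln X$ is $\dot X_{ij}$ times $(\ln\lambda_i-\ln\lambda_j)/(\lambda_i-\lambda_j)$, read as $1/\lambda_i$ if $\lambda_i=\lambda_j$. This factor is at most $(\lambda_i\lambda_j)^{-1/2}$, because the logarithmic mean dominates the geometric mean. □

Part (b) concerns the potential function of [10], and (c) is the exponential metric increasing property [4, Chapter 6]. We add two terms to that potential function and define

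$$I(t,X)=\ln\det X+X^{-1}\bullet X^*+t\big(f(X)-f^*\big)+\frac{\|\ln X\|_F^2}{\ln t}. \tag{2.3}$$

We use the abbreviations

$$L=\ln t,\qquad u_i=\ln\lambda_i(X(t)),\qquad p(u)=u+\frac{u^2}{L}.$$

Note that $p(u)\ge-L/4$ and $p(-L-u)=p(u)$.

**Theorem 2.2.** *The solution of (1.1) exists on $[t_0,+\infty)$, and $I(t,X(t))$ is nonincreasing. Consequently, with $I_0=I(t_0,X^0)$,*

$$\sum_{i=1}^np(u_i)+R(t)+tF(t)\le I_0\qquad(t\ge t_0). \tag{2.4}$$

*Proof.* Lemma 2.1 gives

$$\frac{dI}{dt}\le-F+(F-t\nu^2)+\frac{2\nu\|\ln X\|_F}{L}-\frac{\|\ln X\|_F^2}{tL^2}=-\left(\sqrt t\,\nu-\frac{\|\ln X\|_F}{\sqrt t\,L}\right)^2\le0.$$

So (2.4) holds on the maximal existence interval. It implies

$$p(u_i)\le I_0+(n-1)L/4\qquad(i=1,\dots,n). \tag{2.5}$$

On a bounded time interval, the $u_i$ are therefore bounded, and $X(t)$ stays in a compact subset of $\mathcal P^{++}$. Hence the maximal interval is unbounded. □

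## 3 Upper Bounds for the Continuous Trajectories

In (2.4), an eigenvalue can grow only if other terms $p(u_i)$ become very negative. The next theorem shows that, up to a constant, only the $k$ eigenvalues not covered by (2.2) can provide this compensation.

**Theorem 3.1.** *Let $X(t)$ solve (1.1). For all $\varepsilon\in(0,1)$ and $t\ge t_0$,*

$$\sum_{i=1}^np(u_i^+)+(1-\varepsilon)\big(R(t)+tF(t)\big)\le\frac k4\ln t+I_0+n\ln\frac1{\varepsilon c}. \tag{3.1}$$

*Proof.* For every real $v$,

$$p(v)+\varepsilon ce^{-v}\ge v+\varepsilon ce^{-v}\ge\ln(\varepsilon c). \tag{3.2}$$

We claim that

$$\begin{aligned}
p(u_i)+\varepsilon c\lambda_i^{-1}&\ge p(u_i^+)+\ln(\varepsilon c) &&(i\le r),\\
p(u_i)&\ge p(u_i^+)-L/4 &&(r<i\le n-s),\\
p(u_i)+\varepsilon c\,t\lambda_i&\ge p(u_i^+)+\ln(\varepsilon c) &&(i>n-s).
\end{aligned}$$

All three are immediate if $u_i\ge0$, since $\ln(\varepsilon c)<0$. If $u_i<0$, then $p(u_i^+)=0$. In that case the first is (3.2) with $v=u_i$, the second is $p\ge-L/4$, and the third is (3.2) with $v=-L-u_i$.

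Summing these inequalities and using (2.2), we obtain

$$\sum_ip(u_i)+\varepsilon(R+tF)\ge\sum_ip(u_i^+)-\frac k4L+n\ln(\varepsilon c).$$

Together with (2.4), this gives (3.1). □

**Theorem 3.2.** *Every solution of (1.1) has the following properties.*

*(i) Both $t^{-\alpha_k}\|X(t)\|_2$ and $F(t)^{\alpha_k}\|X(t)\|_2$ are bounded. Moreover, $\|X(t)\|_2=O(t^{(\sqrt n-1)/2})$.*

*(ii) If $a_1,\dots,a_j\ge0$ and $\liminf_{t\to\infty}t^{-a_i}\lambda_i(X(t))>0$ for $i\le j$, then*

$$\sum_{i=1}^ja_i(a_i+1)\le\tfrac14\min\{k,\,n-j\}.$$

*(iii) For every optimal solution $Y$,*

$$\limsup_{t\to\infty}\frac{X(t)^{-1}\bullet Y+tF(t)}{\ln t}\le\frac k4.$$

*(iv) If $k=0$, then $X(t)$ is bounded, $F(t)=O(1/t)$, and every accumulation point is an optimal solution of rank $r$.*

*Proof.* (i) By (3.1) with $\varepsilon=1/2$, there is $C\ge0$ such that $p(u_1^+)+tF/2\le kL/4+C$. Put $\bar u=\alpha_kL+C$. Since $\alpha_k(\alpha_k+1)=k/4$, we have $p(\alpha_kL)=kL/4$. Since $p'\ge1$ on $[0,\infty)$, it follows that

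$$p(u_1^+)+tF/2\le p(\bar u).$$

In particular $u_1^+\le\bar u$. On $[0,\bar u]$ we have $p'\le\Lambda:=1+2\alpha_k+2C/\ln t_0$, so $tF/2\le\Lambda(\bar u-u_1^+)$. Therefore

$$\|X(t)\|_2\le e^C\,t^{\alpha_k}\,e^{-tF/(2\Lambda)}.$$

This proves the first two claims, because $v^{\alpha_k}e^{-v/(2\Lambda)}$ is bounded for $v\ge0$. Starting from (2.5) instead of (3.1) gives $u_1\le\alpha_{n-1}L+O(1)$, which is the third.

(ii) For $i\le j$, both $p(u_i)$ and $p(u_i^+)$ are at least $a_i(a_i+1)L-O(1)$. Dividing (3.1) by $L$ gives the bound $k/4$. Dividing (2.4) by $L$, and using $p(u_i)\ge-L/4$ for $i>j$, gives the bound $(n-j)/4$.

(iii) The proofs of Theorems 2.2 and 3.1 remain valid, with other constants, if $R$ is formed with any optimal solution of rank $r$. Use $(1-\varepsilon)Y+\varepsilon X^*$. Then (3.1) bounds the upper limit by $k/(4(1-\varepsilon)^2)$. Let $\varepsilon\to0$.

(iv) If $k=0$, then (3.1) bounds $u_1^+$, $R$ and $tF$. □

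Strict complementarity is not needed for (iv) when the objective is a polynomial. The following theorem extends [10, Theorem 2.11] from degree one to every degree. The identity behind (3.4) below comes from the proof given there.

**Theorem 3.3.** *Let $f$ be a convex polynomial of degree at most $d$, where $d\ge1$, and let $X(t)$ solve (1.1). Then $\|X(t)\|_2$, $R(t)$ and $(t-t_0)F(t)$ are bounded by a constant depending only on $n$, $d$, $X^0$ and $X^*$. In particular, every accumulation point is an optimal solution of rank $r$.*

*Proof.* An optimal point in $\mathcal P^{++}$ is an equilibrium. So either the trajectory is constant with $F=0$, and there is nothing to prove, or $F>0$ throughout.

Put $g(X)=f(X)-f^*-\nabla f(X^*)\bullet(X-X^*)$. This is a nonnegative convex polynomial, and $g\le f-f^*$ on $\mathcal P^+$ by (2.1). For any $X$, the polynomial $\pi(\tau)=g(X^*+\tau(X-X^*))$ satisfies $0\le\pi\le\pi(1)$ on $[0,1]$. All norms on univariate polynomials of degree at most $d$ are equivalent. Hence there is $K=K(d)$ with

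$$\pi'(1)\le K\pi(1),\qquad \pi(-\tau)\le K\tau^d\pi(1)\quad(\tau\ge1).$$

Let $t_0\le t'\le t$, and write $X'=X(t')$, $X=X(t)$. The gradient inequality for $g$ at $X'$ gives, for $\tau\ge1$,

$$-\tau\nabla g(X')\bullet(X-X^*)\le g\big(X^*-\tau(X-X^*)\big)+\nabla g(X')\bullet(X'-X^*)\le K\tau^dF(t)+KF(t').$$

Take $\tau=(F(t')/F(t))^{1/d}\geq 1$ and use (2.1). The result is

$$-\nabla f(X')\bullet(X-X^*)\le2K\,F(t')^{1-1/d}F(t)^{1/d}. \tag{3.3}$$

By Lemma 2.1(a),

$$\big(X^{-1}-(X^0)^{-1}\big)\bullet(X-X^*)=\int_{t_0}^t\nabla f(X(t'))\bullet(X-X^*)\,dt'.$$

Define $J(t)=F(t)^{1/d}\int_{t_0}^tF(t')^{1-1/d}dt'$. Then (3.3) yields

$$(X^0)^{-1}\bullet X(t)+R(t)\le n+R(t_0)+2KJ(t). \tag{3.4}$$

It remains to bound $J$. We have $\dot J=F-J\nu^2/(dF)$. Since $|\frac d{dt}\ln\det X|\le\sqrt n\,\nu$, Lemma 2.1(b) gives

$$\dot R\le-F+\sqrt n\,\nu\le-\frac F2+\frac{n\nu^2}{2F}.$$

Hence

$$\frac d{dt}(2R+J)\le\Big(n-\frac Jd\Big)\frac{\nu^2}F.$$

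Let $C_1=2n+2R(t_0)+(4K+1)nd$. Whenever $2R+J>C_1$, inequality (3.4) forces $J>nd$, so the last derivative is nonpositive. Since $2R+J\le C_1$ at $t_0$, this bound holds for all $t$. The theorem now follows from (3.4) and from $J(t)\ge(t-t_0)F(t)$. □

For the second trajectory, no additional condition is needed.

**Theorem 3.4.** *The solution of (1.2) exists on $[t_0,+\infty)$ and is bounded. Each of its accumulation points is an optimal solution of rank $r$.*

*Proof.* By [10, Theorems 2.3, 2.4 and 2.12], system (1.2) has a unique maximal solution in $\mathcal P^{++}$, and this solution is global if it is bounded. By (1.2), the derivative of $X^{-1}-t\nabla f(X)$ lies in $\mathcal L$. Thus

$$\big(X^{-1}-(X^0)^{-1}\big)\bullet(X-X^*)=\big(t\nabla f(X)-t_0\nabla f(X^0)\big)\bullet(X-X^*).$$

Put $D_0=f^*-f(X^0)-\nabla f(X^0)\bullet(X^*-X^0)$. Convexity gives $\nabla f(X)\bullet(X-X^*)\ge F$ and $\nabla f(X^0)\bullet(X-X^*)\le F+D_0$. Therefore

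$$(X^0)^{-1}\bullet X+R+(t-t_0)F\le n+R(t_0)+t_0D_0.$$

So $X$ and $R$ are bounded and $F\to0$. □

## 4 Sharpness of the Bounds

We first show that escape and loss of rank both occur for an elementary objective, from every starting point. For $\varepsilon>0$, let

$$f_\varepsilon(X)=\sqrt{(\varepsilon+X_{11})^2+X_{nn}^2}-\varepsilon-X_{11}.$$

This function is convex and nonnegative on $\mathcal S^n$, and it is analytic near $\mathcal S_+^n$.

**Theorem 4.1.** *Let $k\ge1$ and $f=f_\varepsilon$. Both problems below have nullity $k$.*

*(a) Let $\mathcal P^+=\{\operatorname{diag}(x,yI_k):x,y\ge0\}$. Then every solution of (1.1) satisfies $\|X(t)\|_2\asymp t^{k/(k+4)}$.*

*(b) Let $r\ge2$ and $\mathcal P^+=\{\operatorname{diag}(1-x,xI_{r-1},yI_k):0\le x\le1,\ y\ge0\}$. The level sets are bounded and the maximal optimal rank is $r$, but every solution of (1.1) converges to a matrix of rank one. For the optimal solution $Y=\operatorname{diag}(0,I_{r-1},0)$,*

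$$X(t)^{-1}\bullet Y\sim\frac{k}{4(1+\varepsilon)}\ln t.$$

*Hence the constant $k/4$ in Theorem 3.2(iii) cannot be lowered.*

*Proof.* In both problems the optimal set is given by $y=0$, and $\nabla f$ vanishes on it. A matrix satisfying (1.3) thus lies in $\mathcal L$. So $Z^*\bullet X^0=Z^*\bullet X^*=0$, which forces $Z^*=0$. This shows that the nullity is $k$.

Put $v=\varepsilon+X_{11}$ and $\rho=\sqrt{v^2+y^2}$. We obtain scalar equations by taking inner products with $\partial X/\partial y$ and $\partial X/\partial x$ in Lemma 2.1(a). In both problems,

$$\dot y=-\frac{y^3}{k\rho}. \tag{4.1}$$

(a) Here $\dot x=x^2y^2/(\rho(\rho+v))$. So $x$ increases, $y$ decreases, and

$$\frac{\varepsilon+x}{x^2}\,\frac{dx}{dy}=-\frac ky\cdot\frac v{\rho+v}=-\frac k{2y}\big(1+O(y^2)\big).$$

Integration gives $\ln x-\varepsilon/x=-\frac k2\ln y+O(1)$, whence $\rho\asymp x\asymp y^{-k/2}$. By (4.1), $\frac d{dt}y^{-2-k/2}\asymp1$. Thus $y\asymp t^{-2/(k+4)}$ and $x\asymp t^{k/(k+4)}$.

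(b) The level sets are bounded because $f\ge y-1-\varepsilon$. The equation for $x$ is

$$\frac d{dt}\Big(\frac{r-1}x-\frac1{1-x}\Big)=\frac{y^2}{\rho(\rho+v)}. \tag{4.2}$$

Now $\rho\asymp1$, and (4.1) reads $\frac d{dt}y^{-2}=2/(k\rho)$. So $y^2\asymp1/t$, the right-hand side of (4.2) has infinite integral, and $x\to0$. Thus $X(t)\to\operatorname{diag}(1,0,\dots,0)$.

It follows that $v,\rho\to1+\varepsilon$ and $y^2\sim k(1+\varepsilon)/(2t)$. Integrating (4.2) gives the stated asymptotics of $X^{-1}\bullet Y=(r-1)/x$. □

The exponent $k/(k+4)$ is smaller than $\alpha_k$. To reach $\alpha_k$, we prescribe the trajectory and define the objective as the supremum of the tangent planes that this trajectory requires. That supremum need not be smooth on the optimal set. The next lemma smooths it there without changing it along the trajectory. Gluing convex functions by smooth maxima is a standard device; see [3].

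**Lemma 4.2.** *Let $U=(-2,\infty)^j$ and $\theta,K>0$. Let $\varphi:\mathbb R^j\times\mathbb R\to[0,\infty)$ be convex and Lipschitz. Suppose that $\varphi$ is $C^\infty$ on $U\times(\mathbb R\setminus\{0\})$ and that $\varphi(x,y)\le Ky^2$ on $U\times\mathbb R$. Then there are a constant $K'$ and a convex, Lipschitz, $C^\infty$ function $\Phi$ on $\mathbb R^{j+1}$ such that*

*(a) for $x\ge0$ we have $\Phi(x,y)\ge0$, with equality if and only if $y=0$;*

*(b) $\Phi=\varphi$ on the open set where $x>0$ and $\varphi(x,y)>K'|y|\,(|y|/x_1)^{1/(1+\theta)}$.*

*Proof.* **Step 1: an auxiliary function.** For $v,y\in\mathbb R$ and $|w|<1$, let

$$H(v,w)=-\ln(1-w^2)+w^2\int_{-2}^v\Big(w^2+\frac1{1+e^\tau}\Big)^{\theta/2}d\tau,\qquad q(v,y)=\sup_{|w|<1}\{wy-H(v,w)\}.$$

The partial derivative $H_v$ lies in $[0,2^{\theta/2}]$ and is nonincreasing in $v$. So the functions inside the supremum are convex in $(v,y)$ and have a common Lipschitz constant. They are also nonpositive at $(-2,0)$. Hence $q$ is finite, convex and Lipschitz. Taking $w=0$ shows that $q\ge0$.

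For $e>0$, the function $z\mapsto z(z+e)^{\theta/2}$ is increasing and convex on $[0,\infty)$. Therefore, for $v>-2$, the even function $H(v,\cdot)$ satisfies $H_{ww}\ge2$, and $H_w(v,\cdot)$ maps $(-1,1)$ onto $\mathbb R$. By the implicit function theorem, $q$ is $C^\infty$ for $v>-2$. In that region $q(v,y)>0$ for $y\ne0$, while $q(v,0)=q_y(v,0)=0$ and

$$q_{yy}(v,0)=\frac1{H_{ww}(v,0)}\ge c_0:=\Big(2+2\int_{-2}^\infty(1+e^\tau)^{-\theta/2}d\tau\Big)^{-1}>0.$$

Consequently,

$$q\ge c_0y^2/4\quad\text{in a neighborhood of each point }(v,0)\text{ with }v>-2. \tag{4.3}$$

For $v>0$ we have $H(v,w)\ge v|w|^{2+\theta}$. So $wy-H(v,w)>0$ requires $|w|^{1+\theta}<|y|/v$, and

$$q(v,y)\le|y|\,(|y|/v)^{1/(1+\theta)}. \tag{4.4}$$

**Step 2: smoothing along $y=0$.** Let $\sigma$ be the convolution of $|\cdot|$ with an even nonnegative mollifier supported in $[-1,1]$. Then $\sigma$ is smooth and convex, $|\sigma'|\le1$, and $\sigma(z)\ge|z|$, with equality for $|z|\ge1$. For $a,b\ge0$ define

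$$N(a,b)=\frac{a+b}2+\frac{a+b}6\,\sigma(z),\qquad z=\frac{3(a-b)}{a+b},\qquad N(0,0)=0.$$

The function $N$ is convex, being a linear function plus a perspective of $\sigma$. It is smooth away from the origin. Its partial derivatives

$$\frac{1\pm\sigma'(z)}2+\frac{\sigma(z)-z\sigma'(z)}6$$

are nonnegative and bounded. Moreover, $N(a,b)\ge\max(a,b)$, with equality if $a\ge2b$ or $b\ge2a$.

Put $K_1=8K/c_0$ and

$$\Phi_1(x,y)=N\big(\varphi(x,y),\,K_1q(x_1,y)\big).$$

This function is convex and Lipschitz. By (4.3), it equals $K_1q$ near each point of $U\times\{0\}$. It is therefore $C^\infty$ on $U\times\mathbb R$. It satisfies (a), and by (4.4) it satisfies (b) with $K'=2K_1$.

**Step 3: smoothing outside $U\times\mathbb R$.** Let $M(a,b)=\frac12(a+b+\sigma(a-b))$. This function is smooth, convex, Lipschitz and nondecreasing in each argument. It dominates $\max(a,b)$ and equals it when $|a-b|\ge1$. Mollify $\Phi_1$ to obtain a smooth convex Lipschitz function $\Phi_2$ with $|\Phi_2-\Phi_1|\le1$, and set

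$$\Phi_3=\Phi_2-2+\sum_{i=1}^jM(0,-1-5x_i),\qquad\Phi=M(\Phi_1,\Phi_3).$$

Then $\Phi$ is convex and Lipschitz, and it is smooth on $U\times\mathbb R$. Where some $x_i<-1$, we have $\Phi_3\ge\Phi_1+1$, so $\Phi=\Phi_3$ is smooth there too. Where $x\ge0$, we have $\Phi_3\le\Phi_1-1$, so $\Phi=\Phi_1$. Thus (a) and (b) are preserved. □

We can now prove the main lower bound.

**Theorem 4.3.** *Let $r\ge1$, $k\ge1$ and $s\ge0$ be integers, and let $n=r+k+s$. Let $a_1\ge\dots\ge a_r\ge0$ satisfy $a_1>0$ and*

$$\sum_{i=1}^ra_i(a_i+1)\le\frac k4.$$

*Then there is a problem (P) satisfying Assumption 1, with maximal primal and dual optimal ranks $r$ and $s$, whose objective is convex, Lipschitz and $C^\infty$ on $\mathcal S^n$, and for which some solution of (1.1) satisfies*

$$\lambda_i(X(t))\asymp t^{a_i}\quad(i=1,\dots,r),\qquad F(t)\asymp1/t.$$

*Proof.* Let $j$ be the number of positive $a_i$, and put $\delta=k/4-\sum_ia_i(a_i+1)\ge0$. In Steps 1–3, sums run over $i=1,\dots,j$, the time $t$ is large, and $L=\ln t$.

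**Step 1: the curve.** Define

$$x_i(t)=t^{a_i}e^{2k/L},\qquad y(t)=t^{-1/2}L.$$

Their logarithmic derivatives are

$$\xi_i=\frac{t\dot x_i}{x_i}=a_i-\frac{2k}{L^2},\qquad\eta=\frac{t\dot y}y=-\frac12+\frac1L.$$

We seek a convex function whose gradient at $(x(t),y(t))$ is $(-\beta_1,\dots,-\beta_j,\omega)$, where

$$\beta_i=-\frac d{dt}\frac1{x_i}=\frac{\xi_i}{tx_i},\qquad\omega=k\frac d{dt}\frac1y=-\frac{k\eta}{ty}. \tag{4.5}$$

Its value there will be

$$E(t)=\int_t^\infty\Big(\sum_i\xi_i(\tau)^2+k\eta(\tau)^2\Big)\frac{d\tau}{\tau^2}\sim\frac{\sum_ia_i^2+k/4}t.$$

Put

$$\beta_0=\omega y-\sum_i\beta_ix_i-E=-\frac{k\eta+\sum_i\xi_i}t-E.$$

Then $\beta_0\to0$. Since $\dot E=\omega\dot y-\sum_i\beta_i\dot x_i$, the first expression for $\beta_0$ gives

$$\dot\beta_0+\sum_ix_i\dot\beta_i=y\,\dot\omega. \tag{4.6}$$

The second expression gives

$$\begin{aligned}
-t^2\dot\beta_0&=k\Big(\frac{d\eta}{dL}-\eta-\eta^2\Big)+\sum_i\Big(\frac{d\xi_i}{dL}-\xi_i-\xi_i^2\Big)\\
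&=\delta+\frac{2k\big(\sum_i(2a_i+1)-1\big)}{L^2}+\frac{4jk}{L^3}-\frac{4jk^2}{L^4}.
\end{aligned} \tag{4.7}$$

The coefficient of $L^{-2}$ is positive. This is the purpose of the logarithmic factors in $x_i$ and $y$: with pure powers, $\beta_0$ would vanish in the extremal case $\delta=0$.

**Step 2: the tangent planes as functions of their slope.** Say that $h(t)$ has *order* $\gamma$ if $h(t)=t^{-\gamma}e^{\kappa/L}Q(L)$, where $\kappa\in\mathbb R$ and $Q$ is a rational function that is positive for large $L$. Orders subtract under division. If $h$ has order $\gamma>0$, then $h\to0$, the function $-\dot h$ has order $\gamma+1$, and $-\dot h\sim\gamma h/t$.

The function $\omega$ has order $1/2$, and $-\dot\omega\sim\frac k4t^{-3/2}L^{-1}$. So the equations

$$G_i(\omega(t))=\beta_i(t),\qquad i=0,1,\dots,j,$$

define smooth functions $G_i(w)$ for small $w>0$, with $G_i'(\omega)=\dot\beta_i/\dot\omega$.

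For $i\ge1$, the functions $\beta_i$, $G_i'(\omega)$ and $G_i''(\omega)$ have orders $1+a_i$, $\frac12+a_i$ and $a_i$, respectively. Hence all three are positive and tend to zero.

By (4.7), $-\dot\beta_0$ has order $2$. So $G_0'(\omega)$ has order $1/2$ and tends to zero, and

$$G_0''(\omega)\sim\frac{-\dot\beta_0}{2t\,\dot\omega^2}\sim\frac{8L^2}{k^2}\,\big(-t^2\dot\beta_0\big).$$

By (4.7) again, the last expression is bounded away from zero. Thus, for some $c_1>0$ and all small $w>0$,

$$G_0''(w)\ge2c_1,\qquad0\le G_i''(w)\le\frac{c_1}{2j}\quad(i\ge1). \tag{4.8}$$

Keep the $G_i$ unchanged on a small interval $(0,w_0]$. Extend their second derivatives smoothly to $(0,1)$ so that (4.8) persists and $\int_{w_0}^1G_0''=\infty$, and integrate twice. Finally set $G_i(0)=0$ and $G_i(-w)=G_i(w)$. The resulting functions are nonnegative and $C^1$ on $(-1,1)$, and they are smooth away from $0$. Those with $i\ge1$ are bounded.

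**Step 3: the objective.** Define

$$G(x,w)=G_0(w)+\sum_ix_iG_i(w),\qquad\varphi(x,y)=\sup_{|w|<1}\{wy-G(x,w)\}.$$

The function $\varphi$ is finite, nonnegative, convex and Lipschitz on $\mathbb R^{j+1}$.

Let $x\in U=(-2,\infty)^j$. By (4.8), $G_{ww}\ge c_1$ for $w\ne0$. Hence $G\ge c_1w^2/2$ and $\varphi\le y^2/(2c_1)$. The supremum is attained at the unique solution $w$ of $G_w(x,w)=y$, which is nonzero when $y\ne0$. By the implicit function theorem, $\varphi$ is smooth on $U\times(\mathbb R\setminus\{0\})$, with gradient $(-G_1(w),\dots,-G_j(w),w)$.

Equation (4.6) says that $G_w(x(t),\omega(t))=y(t)$. Hence, for large $t$,

$$\varphi(x(t),y(t))=E(t),\qquad\nabla\varphi(x(t),y(t))=(-\beta_1,\dots,-\beta_j,\omega). \tag{4.9}$$

Let $\Phi$ be given by Lemma 4.2 with $\theta=a_1$. Along the curve,

$$y\,(y/x_1)^{1/(1+a_1)}=t^{-1-a_1/(2+2a_1)+o(1)}=o(E(t)).$$

By Lemma 4.2(b), there is $T$ such that (4.9) holds with $\Phi$ in place of $\varphi$ for all $t\ge T$.

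**Step 4: the semidefinite program.** Let the equality constraints require all off-diagonal entries of $X$ to vanish. Denote the diagonal entries by $x_1,\dots,x_r,y_1,\dots,y_k,z_1,\dots,z_s$, and put

$$f(X)=\Phi\Big(x_1,\dots,x_j,\frac{y_1+\dots+y_k}k\Big)+z_1+\dots+z_s.$$

By Lemma 4.2(a), $f^*=0$, and a feasible matrix is optimal exactly when all its $y$- and $z$-entries vanish. So the maximal optimal rank is $r$. At a solution of that rank, $\nabla f=\operatorname{diag}(0,0,I_s)$. This matrix satisfies (1.3). Every other matrix satisfying (1.3) is positive semidefinite with the same diagonal, so the maximal dual rank is $s$.

For this problem, (1.1) reads $\frac d{dt}(1/X_{ii})=\partial f/\partial X_{ii}$ for $i=1,\dots,n$. By (4.5) and (4.9), it is solved for $t\ge T$ by

$$X(t)=\operatorname{diag}\big(x_1(t),\dots,x_j(t),\ I_{r-j},\ y(t)I_k,\ t^{-1}I_s\big).$$

The $r$ largest eigenvalues have the required growth, and $F(t)=E(t)+s/t\asymp1/t$. Take $X^0=X(T)$. Shifting the initial time does not affect these estimates. □

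Combining the upper and lower bounds gives the exact escape rates.

**Corollary 4.4.** *Consider solutions of (1.1) for problems satisfying Assumptions 1 and 2.*

*(a) For each $k\ge1$, some problem of nullity $k$ has a trajectory with $\|X(t)\|_2\asymp t^{\alpha_k}\asymp F(t)^{-\alpha_k}$. For each $n\ge2$, some problem of order $n$ has a trajectory with $\|X(t)\|_2\asymp t^{(\sqrt n-1)/2}$. Thus all three bounds of Theorem 3.2(i) are attained.*

*(b) Let $a_1\ge\dots\ge a_j>0$. Some problem of order $n$ has a trajectory with $\lambda_i(X(t))\asymp t^{a_i}$ for $i=1,\dots,j$ if and only if*

$$\sum_{i=1}^j(2a_i+1)^2\le n.$$

*In both parts the objective can be chosen $C^\infty$ on $\mathcal S^n$.*

*Proof.* For (a), apply Theorem 4.3 with $r=1$, $s=0$ and $a_1=\alpha_k$, so that $n=k+1$.

The inequality in (b) is equivalent to $\sum_ia_i(a_i+1)\le(n-j)/4$. It is necessary by Theorem 3.2(ii). If it holds, then $n>j$, and Theorem 4.3 applies with $r=j$, $k=n-j$ and $s=0$. □

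## 5 Concluding Remarks

The level set assumption of [10] plays different roles for the two trajectories. For (1.2) it can be dropped. For (1.1) it is not needed for global existence or for convergence of the objective values. Nor is it needed for boundedness when the problem is strictly complementary or the objective is a polynomial.

For general smooth convex objectives, boundedness fails, and the best possible replacement is the growth bound $t^{\alpha_k}$. The maximal rank property also fails for (1.1), even with bounded level sets. All our examples are diagonal, so these limitations are already present in convex programming over the nonnegative orthant.

The rate in Theorem 4.3 is established for particular starting points, whereas the slower escape in Theorem 4.1(a) occurs from all of them. In Theorem 3.2(iii), we have shown that $k/4$ is optimal for the term $X(t)^{-1}\bullet Y$. We do not know whether it is also optimal for $tF(t)$ alone.
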